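# Compressed Data Separation under Random Rotations of Tight Frames: A Comparison Theorem and a Sharp Measurement Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—Guarantees for separating two components from compressed measurements usually require frames that are incoherent or in completely random relative position. We study two arbitrary tight frames, one of which is perturbed by a random rotation through a prescribed, possibly small, angle $\theta\le\pi/2$. The rotation is the Cayley transform of a Gaussian skew-symmetric matrix and is known to the decoder. The measurements are Gaussian. We first prove an analogue of Gordon's comparison theorem for such rotations. It extends to Haar orthogonal matrices, for which it is two-sided on convex sets. For two error cones in $\mathbb R^n$, convex or not, with Gaussian widths $w_1,w_2$, we deduce that separation is stable once the number $m\le n$ of measurements exceeds $(w_1^2+w_2^2+2w_1w_2\cos\theta)/\sin^2\theta$, up to dimension-free corrections to the widths. Circular cones attain this bound asymptotically. The Haar case extends the escape half of the approximate kinematic formula to nonconvex cones. We also show that global minimizers of $\ell_q$-split analysis separate all pairs of sparsity up to order $\theta^{2q/(2-q)}m/\log(ed/m)$, where $d$ is the total number of frame vectors, with no coherence assumption. For $n\ge2m$, two identical bases show that this order is optimal up to a factor depending on $q$.

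**Index Terms**—Compressed data separation, perturbation, tight frame, Gaussian comparison, kinematic formula, $\ell_q$-minimization.

## 1 Introduction

Compressed sensing recovers a structured signal from few linear measurements [1], including signals that are sparse with respect to a redundant tight frame [2]. Many signals are superpositions of components with different structures, such as cartoon and texture, or points and curves [3], [4]. Compressed data separation asks for each component, given measurements of the sum.

Let $D_i\in\mathbb R^{n\times d_i}$, $i=1,2$, be tight frames with $D_iD_i^*=I$. Lin, Li and Shen [5] analyzed $\ell_1$-split analysis for this problem, and Lin and Li [6] treated $0<q\le1$. Building on [7], Zhang, Wang, Wang, Huang and Wang [8] allowed the measurement matrix and both frames to be perturbed. They assume either a null space property, or a restricted isometry property together with small mutual coherence. Thus they show that a separable pair stays separable under a small perturbation. For two orthonormal bases, the coherence condition limits the sparsity to $O(\sqrt n)$. For two identical bases it excludes every signal.

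A second line of work places one component in a uniformly random orientation [9]–[12]. Its central result is the approximate kinematic formula of Amelunxen, Lotz, McCoy and Tropp [10]. Two randomly oriented *convex* cones with Gaussian widths $w_1,w_2$ typically meet only at the origin when $w_1^2+w_2^2$ is below $n$, and share a ray when it is above $n$. Gordon's escape theorem [13], [14] lets one cone be arbitrary if the other is a subspace. Neither covers two nonconvex cones, which is the situation for $q<1$. Neither covers a small perturbation.

Both restrictions come from the available tools. Gordon's comparison theorem and its two-sided form for convex problems [15], [16] concern matrices with independent Gaussian entries. Comparing a square Haar matrix with a Gaussian matrix loses a constant factor [17]. Sharp results for orthogonally invariant matrices have been obtained for Euclidean losses [18] and, through message passing, for classes of convex problems [19].

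In this paper we prove a comparison theorem for random rotations that applies to arbitrary sets. We use it to give a smoothed analysis of data separation, in the sense of Spielman and Teng [20]. Our set-up is as follows.

- $D_1,D_2$ are arbitrary tight frames, $d=d_1+d_2$, and $\Phi=\operatorname{diag}(D_1,D_2)$.
- $K$ is skew-symmetric, with independent $N(0,1/n)$ entries above the diagonal. For $0<\theta\le\pi/2$,
$$R_\theta=(I-\tau K)^{-1}(I+\tau K),\qquad \tau=\frac{\sin(\theta/2)}{\cos^2(\theta/2)}\in\Big[\frac\theta2,\theta\Big].\tag{1.1}$$
- The perturbed frame is $\tilde D_2=R_\theta D_2$. The second component is $R_\theta f_2$, and its coefficients in $\tilde D_2$ are $D_2^*f_2$.
- $A\in\mathbb R^{m\times n}$ has independent $N(0,1/m)$ entries and is independent of $K$.

The matrix $R_\theta$ is orthogonal, so $\tilde D_2$ is again tight. With high probability $\|\tilde D_2-D_2\|\le6\theta$, and each fixed vector is turned through an angle close to $\theta$. We observe
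$$y=A(f_1+R_\theta f_2)+z,\qquad\|z\|\le\varepsilon.\tag{1.2}$$
With $f=(f_1,f_2)$, the $\ell_q$-split analysis in the frames $D_1,\tilde D_2$ reads
$$\hat f\in\arg\min_{\bar f}\|\Phi^*\bar f\|_q^q\quad\text{s.t.}\quad\|A(\bar f_1+R_\theta\bar f_2)-y\|\le\varepsilon.\tag{1.3}$$
In [8] the perturbation is a mismatch between the signal model and the decoder. Here it is part of the model, and the decoder knows it.

Our contributions are the following.

- We prove a Gordon-type comparison theorem for $R_\theta$ and for Haar matrices. In the Haar case it is two-sided for convex sets.
- We obtain a measurement bound for separating two arbitrary cones, and show that its leading term cannot be improved in general.
- We determine, up to a factor depending on $q$, the sparsity that (1.3) can separate uniformly over all pairs of frames.

Section 2 states the results, Section 3 gives examples, and Section 4 concludes. The four theorems are proved in Appendices A–D.

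## 2 Main Result

Throughout, $n\ge4$, $S$ is the unit sphere of $\mathbb R^n$, $\|\cdot\|$ is the Euclidean or operator norm, and $\angle$ denotes the angle. For a subspace $H$, $P_H$ is the orthogonal projection onto $H$ and $Q_H=I-P_H$. The letters $c,C$ denote positive absolute constants.

### 2.1 A comparison theorem for random rotations

**Definition 2.1.** For a two-dimensional subspace $H$, let
$$\mathcal A_\theta(H)=\{(u,v)\in S\times S:\ \|Q_H(u-\cos\theta\,v)\|\le\sin\theta\,\|P_Hv\|\}.$$
For $\mathcal P\subset S\times S$, let $\mathcal P^\delta$ be the set of $(u',v')\in S\times S$ such that $\angle(u,u')\le\delta$ and $\angle(v,v')\le\delta$ for some $(u,v)\in\mathcal P$.

After squaring, the condition defining $\mathcal A_\theta(H)$ becomes
$$\|Q_Hu\|^2+\|Q_Hv\|^2-2\cos\theta\,\langle Q_Hu,Q_Hv\rangle\le\sin^2\theta.\tag{2.1}$$
It is therefore symmetric in $u$ and $v$. Our first theorem replaces the random matrix by one random plane.

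**Theorem 2.1.** *Let $\mathcal P\subset S\times S$ be compact, $t\ge1$ and $\delta=7\theta t/\sqrt n$. Let $H$ be a uniformly random two-dimensional subspace. Then*
$$\mathbb P\{u=R_\theta v\text{ for some }(u,v)\in\mathcal P\}\le2\,\mathbb P\{\mathcal P^\delta\cap\mathcal A_\theta(H)\ne\emptyset\}+2e^{-t^2}.$$

*Proof.* See Appendix A. □

For an orthogonal matrix $U$, write $\Gamma_U=\{(Uv,v):v\in\mathbb R^n\}$. For $a,b\in S$, put
$$\mathcal B(a,b)=\{\lambda(u,v):\ \lambda\ge0,\ u,v\in S,\ \angle(u,a)+\angle(v,b)\le\pi/2\}.$$

**Theorem 2.2.** *Let $U$ be Haar distributed on $O(n)$, and let $\mathcal K$ be a nonempty compact subset of the unit ball of $\mathbb R^{2n}$. Put $\Delta=\mathbb E\operatorname{dist}(\mathcal K,\mathcal B(a,b))$, where $a,b$ are independent and uniform on $S$. For $t\ge1$, with probability at least $1-Cne^{-t^2}$,*
$$\operatorname{dist}(\mathcal K,\Gamma_U)\ge\Delta-Ct/\sqrt n.$$
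*If $\mathcal K$ is convex, then with the same probability*
$$|\operatorname{dist}(\mathcal K,\Gamma_U)-\Delta|\le Ct/\sqrt n.$$

*Proof.* See Appendix B. □

**Remark 2.1.** After scaling, $\mathcal K$ may be a bounded sublevel set of any continuous objective $\Psi(u,v)$. Theorem 2.2 therefore plays the same role for $\min_v\Psi(Uv,v)$ as the Gaussian min-max theorems [13], [16] play for Gaussian matrices. No separability or smoothness is required.

### 2.2 Separation of two arbitrary cones

**Definition 2.2.** A *cone* is a closed set $\mathcal C\subset\mathbb R^n$ that contains a nonzero vector and is invariant under nonnegative scaling. It need not be convex. Its *Gaussian width* is $w(\mathcal C)=\mathbb E\max_{x\in\mathcal C\cap S}\langle g,x\rangle$, where $g\sim N(0,I_n)$.

**Theorem 2.3.** *There is an absolute constant $C_*$ with the following property. Let $\mathcal C_1,\mathcal C_2$ be cones, $t\ge1$, $\omega_i=w(\mathcal C_i)+C_*t$, and*
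$$W^2=\frac{\omega_1^2+\omega_2^2+2\omega_1\omega_2\cos\theta}{\sin^2\theta}.\tag{2.2}$$
*Suppose that $W<\sqrt n$, and put $\alpha_i=\arcsin(\omega_i/\sqrt n)$. Then $\gamma=\theta-\alpha_1-\alpha_2>0$, and the following hold with probability at least $1-Ce^{-t^2}$.*

*(a) $\angle(h_1,-R_\theta h_2)\ge\gamma$ for all nonzero $h_1\in\mathcal C_1$ and $h_2\in\mathcal C_2$.*

*(b) $w(\mathcal C_1+R_\theta\mathcal C_2)\le W+C_*t$.*

*(c) For all $h_1\in\mathcal C_1$ and $h_2\in\mathcal C_2$,*
$$\|A(h_1+R_\theta h_2)\|\ge\kappa\,(\|h_1\|+\|h_2\|),\qquad\kappa=\Big(1-\frac{W+C_*t}{\sqrt m}\Big)\sin\frac\gamma2.$$

*The statement with $\theta=\pi/2$ also holds for a Haar orthogonal matrix in place of $R_\theta$.*

*Proof.* See Appendix C. □

Applying (c) to the reconstruction error gives the following bound.

**Corollary 2.1.** *Fix $f_1,f_2$ and arbitrary penalties $\varphi_1,\varphi_2$. Let $\mathcal C_i$ be a cone containing $\{h:\varphi_i(f_i+h)\le\varphi_i(f_i)\}$, and suppose that $W+C_*t<\sqrt m\le\sqrt n$. With probability at least $1-Ce^{-t^2}$, every pair that satisfies the constraint in (1.3) and $\varphi_i(\hat f_i)\le\varphi_i(f_i)$, $i=1,2$, obeys*
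$$\|\hat f_1-f_1\|+\|\hat f_2-f_2\|\le2\varepsilon/\kappa.$$

The next corollary removes convexity from the sufficient condition of [11], up to the size of the correction term.

**Corollary 2.2.** *Let $\mathcal C_1,\dots,\mathcal C_\ell$ be cones, $\ell\ge2$, and let $U_1,\dots,U_\ell$ be Haar orthogonal matrices, independent of each other and of $A$. Suppose that $t\ge1$ and*
$$\Big(\sum_iw(\mathcal C_i)^2\Big)^{1/2}+3C_*\ell t<\sqrt m\le\sqrt n.$$
*With probability at least $1-C\ell e^{-t^2}$, the equation $A\sum_iU_ih_i=0$ with $h_i\in\mathcal C_i$ forces $h_1=\dots=h_\ell=0$.*

*Proof.* Add the cones one at a time, writing $\mathcal M_j=\sum_{i\le j}U_i\mathcal C_i$. By (a), $\mathcal M_j$ is closed and zero has only the trivial representation in it. By (b),
$$w(\mathcal M_j)\le\big(w(\mathcal M_{j-1})^2+w(\mathcal C_j)^2\big)^{1/2}+3C_*t.$$
Hence $W+C_*t<\sqrt m$ at every stage. Apply (c) at the last stage. □

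**Remark 2.2.** Part (a) says that a cone of width $w$ behaves no worse than a circular cone of half-angle about $\arcsin(w/\sqrt n)$, whatever its shape and initial position. Proposition 3.1 shows that circular cones attain (2.2). There is no converse for each individual pair of cones, since two cones may already be far apart.

### 2.3 Reconstruction error estimation for $\ell_q$-split analysis

For $q<1$, the error cones lie close to unions of subspaces. This allows a better dependence on $\theta$ than their widths alone would give. Let $\sigma_s(x)_q$ be the $\ell_q$ error of the best $s$-term approximation of $x$.

**Theorem 2.4.** *There is an absolute constant $c_0>0$ with the following property. Let $D_1,D_2$ be tight frames, $m\le n$, and $k=\lfloor c_0m/\log(ed/m)\rfloor\ge1$. With probability at least $1-Ce^{-cm}$, the following hold for all $0<q\le1$.*

*(a) If $s\le c_0\theta^{2q/(2-q)}k$, then for all $f$ and $z$ in (1.2), every global minimizer of (1.3) satisfies*
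$$\|\hat f-f\|\le\frac{C\,6^{1/q}}{\theta}\Big(\varepsilon+\frac{\sigma_s(\Phi^*f)_q}{k^{1/q-1/2}}\Big).$$

*(b) Suppose that $D_1=D_2=I$ and $n\ge2m$. If $2\le s\le2n$ and $s\ge Cq^{-2}\theta^{2q/(2-q)}k$, then some $s$-sparse $f$ is not a minimizer of (1.3) with $z=0$ and $\varepsilon=0$.*

*Proof.* See Appendix D. □

**Remark 2.3.** In the worst case over frames, the separable sparsity has order $\theta^2k$ for $q=1$ and order $\theta^{2/3}k$ for $q=1/2$. Nonconvexity thus gains a power of the perturbation level. The result concerns global minimizers, and we make no claim about computing them when $q<1$.

**Remark 2.4.** For fixed $q$, the condition in (a) reads $\theta\gtrsim(s/k)^{1/q-1/2}$. The perturbation tolerated in [8, Theorem 2.2] is proportional to $(s/d)^{1/q-1/2}$. The same exponent governs both the perturbations that preserve separation and the random perturbations that create it.

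## 3 Examples

The examples in this section are derived analytically.

### 3.1 Sharpness of the measurement bound

Let $\operatorname{Circ}(e,\alpha)$ be the cone of vectors within angle $\alpha$ of $e\in S$. For fixed $\alpha\in(0,\pi/2)$, its width is $(\sin\alpha+o(1))\sqrt n$.

**Proposition 3.1.** *Fix $\theta$ and $\alpha_1,\alpha_2\in(0,\pi/2)$. Let $\mathcal C_1=\operatorname{Circ}(e,\alpha_1)$ and $\mathcal C_2=\operatorname{Circ}(-e,\alpha_2)$. Suppose that $m\le n$, $n\to\infty$ and*
$$\frac mn\to\mu<\mu_*:=\frac{\sin^2\alpha_1+\sin^2\alpha_2+2\sin\alpha_1\sin\alpha_2\cos\theta}{\sin^2\theta}.$$
*With probability tending to one, $A(h_1+R_\theta h_2)=0$ for some interior points $h_i$ of $\mathcal C_i$.*

*Proof.* Every $(u,v)\in\mathcal A_\theta(H)$ satisfies
$$|\langle u,v\rangle-\cos\theta|=|\langle u-\cos\theta\,v,\ Q_Hv+P_Hv\rangle|\le3\|P_Hv\|.$$
Apply Theorem 2.1 to the pairs $(u,e)$ with $|\langle u,e\rangle-\cos\theta|\ge\eta$, for fixed $\eta>0$. It follows that $\rho=\langle e,R_\theta e\rangle\to\cos\theta$ in probability.

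Suppose that no such $h_1,h_2$ exist. Since $A$ is almost surely surjective, convex separation gives a unit vector $p\in\operatorname{range}A^*$ that is nonnegative on $\mathcal C_1$ and on $R_\theta\mathcal C_2$. Hence
$$p_1:=\langle p,e\rangle\ge\sin\alpha_1,\qquad p_2:=\langle p,-R_\theta e\rangle\ge\sin\alpha_2.$$
The projection of $p$ onto $\operatorname{span}(e,R_\theta e)$ has squared norm
$$\frac{p_1^2+p_2^2+2\rho p_1p_2}{1-\rho^2}\ge\mu_*-o(1).$$
But $\operatorname{range}A^*$ is a uniformly random $m$-dimensional subspace, independent of this plane. So with probability tending to one, that squared norm is at most $\mu+o(1)$ for all its unit vectors. □

This example occurs, to any accuracy, in $\ell_1$-split analysis. Let $\eta>0$. By [21], there is a tight frame $V$ of $e^\perp$ such that
$$(1-\eta)\Lambda\|h\|\le\|V^*h\|_1\le\Lambda\|h\|\qquad(h\in e^\perp),$$
with $\Lambda$ as large as we wish. Form $D_i$ by adding $s_i$ copies of $e/\sqrt{s_i}$ to $V$, and take $f_1=-e$, $f_2=e$.

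The descent cone of $\|D_i^*\cdot\|_1$ at $f_i$ then lies between two circular cones whose half-angles have tangents $\sqrt{s_i}/\Lambda$ and $\sqrt{s_i}/((1-\eta)\Lambda)$. Below the threshold, both analysis norms can be decreased without changing the measurements.

For equal widths $w$, the leading term of (2.2) is $2w^2/(1-\cos\theta)$. Compared with a uniformly random orientation, the worst-case number of measurements doubles at $60^\circ$ and grows by a factor of about $7.5$ at $30^\circ$.

### 3.2 Two nonconvex cones

Let $\operatorname{ns}(x)=\|x\|_1^2/\|x\|^2$, and let $\mathcal N(a)$ be the cone $\{\|x\|_1\le\sqrt{an}\,\|x\|\}$. Clip the Gaussian coordinates at $1.3$. Since $\mathbb E(|g_1|-1.3)_+^2<0.275^2$,
$$w(\mathcal N(a))\le(1.3\sqrt a+0.275)\sqrt n.$$
For $a+b\le0.21$, this gives $(w(\mathcal N(a))^2+w(\mathcal N(b))^2)^{1/2}\le0.99\sqrt n$.

Apply Theorem 2.3(a) with $a,b$ on a grid of mesh $1/200$. With probability tending to one, a Haar orthogonal $U$ satisfies
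$$\operatorname{ns}(x)+\operatorname{ns}(Ux)\ge n/5\qquad\text{for all }x\in\mathbb R^n\setminus\{0\}.$$
Passing to the larger of the real and imaginary parts gives $n/10$ on $\mathbb C^n$. The best constant in this uncertainty principle is the subject of [22, Problem 3], where the asymptotic lower bound $1/540000$ is given.

## 4 Conclusion

We have proved a comparison theorem for Cayley transforms of Gaussian skew-symmetric matrices, and deduced one for Haar matrices. It yields a measurement bound for separating two arbitrary cones after a known random rotation, sharp in the worst case. For global minimizers of $\ell_q$-split analysis, such a rotation replaces the coherence assumption, at the price of the factor $\theta^{2q/(2-q)}$ in sparsity. We do not know whether Theorem 2.3 holds for a uniformly random conjugate of every orthogonal matrix with trace $n\cos\theta$.

## Appendix A: Proof of Theorem 2.1

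We first collect the standard facts used in the proofs.

1) *Concentration* [23], [24]. An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $r$ with probability at most $e^{-r^2/(2L^2)}$. A function on $S\times S$ that is 1-Lipschitz in each variable differs from its mean by more than $Ct/\sqrt n$ with probability at most $Ce^{-t^2}$.

2) *Gordon's inequality* [13]. Let $X_{ij},Y_{ij}$ be finite centered Gaussian arrays. Suppose that $\mathbb EX_{ij}X_{ij'}=\mathbb EY_{ij}Y_{ij'}$ for all $i,j,j'$, and that $\mathbb EX_{ij}X_{i'j'}\ge\mathbb EY_{ij}Y_{i'j'}$ for $i\ne i'$. Then, for any real $r_{ij}$, the variable $\min_i\max_j(X_{ij}-r_{ij})$ stochastically dominates $\min_i\max_j(Y_{ij}-r_{ij})$.

3) *The Chevet and Gordon bounds* [13], [14]. For a standard Gaussian $\ell\times n$ matrix $G$ and a cone $\mathcal C$,
$$\mathbb E\max_{x\in\mathcal C\cap S}\|Gx\|\le\sqrt\ell+w(\mathcal C),\qquad\mathbb E\min_{x\in\mathcal C\cap S}\|Gx\|\ge\sqrt\ell-1-w(\mathcal C).$$
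For $j\le\ell$, the singular values of a standard Gaussian $\ell\times j$ matrix lie within $\sqrt j+r$ of $\sqrt\ell$ with probability at least $1-2e^{-r^2/2}$.

The key lemma says that Gordon's argument survives the dependence between the entries of a skew-symmetric matrix. Write $Q_\xi$ for the projection onto $\xi^\perp$.

**Lemma A.1.** *Let $\mathcal T$ be a closed set of pairs $(\xi,\eta)$ with $\xi\in S$ and $\eta\perp\xi$. Let $g,g'$ be independent standard Gaussian vectors. Then*
$$\mathbb P\{\exists(\xi,\eta)\in\mathcal T:K\xi=\eta\}\le2\,\mathbb P\{\exists(\xi,\eta)\in\mathcal T:\|Q_\xi g-\sqrt n\,\eta\|\le\langle g',\xi\rangle\}.$$
*Moreover, $\mathbb P\{\|K\|>3\}\le e^{-n/2}$.*

*Proof.* By monotone convergence we may assume that $\mathcal T$ is compact. Let $g_0\sim N(0,1)$ be independent of $K$. For orthonormal $\zeta,\xi$, define
$$X_{\xi,\zeta}=\sqrt n\,\langle\zeta,K\xi\rangle+g_0,\qquad Y_{\xi,\zeta}=\langle g,\zeta\rangle-\langle g',\xi\rangle.$$
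Given a second orthonormal pair, let $T=[\zeta\ \xi]^*[\zeta'\ \xi']$. The Cauchy–Binet formula gives $\mathbb EX_{\xi,\zeta}X_{\xi',\zeta'}=\det T+1$, while $\mathbb EY_{\xi,\zeta}Y_{\xi',\zeta'}=\operatorname{tr}T$. Their difference is
$$\det T+1-\operatorname{tr}T=\det(I-T)\ge0,\tag{A.1}$$
because $T$ is a real $2\times2$ contraction. If $\xi=\xi'$, then $T=\operatorname{diag}(\langle\zeta,\zeta'\rangle,1)$ and the difference vanishes.

Apply Gordon's inequality with rows indexed by $(\xi,\eta)\in\mathcal T$, columns indexed by unit vectors $\zeta\perp\xi$, and shifts $\sqrt n\langle\zeta,\eta\rangle$. We apply it to finite subsets and pass to the limit by continuity, first in $\zeta$ and then in $(\xi,\eta)$. Since $K\xi-\eta\perp\xi$, we find that
$$M_X=\min_{\mathcal T}\sqrt n\,\|K\xi-\eta\|+g_0$$
stochastically dominates
$$M_Y=\min_{\mathcal T}\big(\|Q_\xi g-\sqrt n\,\eta\|-\langle g',\xi\rangle\big).$$
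If $K\xi=\eta$ has a solution in $\mathcal T$ and $g_0\le0$, then $M_X\le0$. This proves the first claim.

Finally, $\sqrt n\|K\|$ is the maximum of $\sqrt n\langle\zeta,K\xi\rangle$ over orthonormal pairs, and each of these variables has variance one. By (A.1) and Slepian's inequality, the maximum has mean at most $2\sqrt n$. Concentration gives the second claim. □

*Proof of Theorem 2.1.*

**Step 1: Linearization of the rotation.** For $\xi\in S$ and $\eta\perp\xi$, put
$$u(\xi,\eta)=\frac{\xi+\tau\eta}{\sqrt{1+\tau^2\|\eta\|^2}},\qquad v(\xi,\eta)=\frac{\xi-\tau\eta}{\sqrt{1+\tau^2\|\eta\|^2}}.$$
Let $\mathcal T$ be the closed set of $(\xi,\eta)$ for which this pair belongs to $\mathcal P$.

If $u=R_\theta v$ with $u,v\in S$, then $u-v=\tau K(u+v)$, so $u+v\ne0$. The pair $(u,v)$ then has the above form, with $\xi=(u+v)/\|u+v\|$ and $\eta=K\xi$. By Lemma A.1, it suffices to study the event that some $(\xi,\eta)\in\mathcal T$ satisfies
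$$\|Q_\xi g-\sqrt n\,\eta\|\le\langle g',\xi\rangle.\tag{A.2}$$

**Step 2: Normalization of the Gaussian vectors.** Let $e_1,e_2$ be the Gram–Schmidt orthonormalization of $g,g'$. Their span $H$ is uniformly distributed. Put
$$Z=\big|\|g\|-\sqrt n\big|+|\langle g',e_1\rangle|+\big|\|Q_{e_1}g'\|-\sqrt n\big|.$$
In distribution, $Z$ is a $\sqrt3$-Lipschitz function of a standard Gaussian vector, and $\mathbb EZ\le4$. Hence $Z\le7t$ except with probability $e^{-t^2}$.

Suppose that $Z\le7t$. Then (A.2) gives
$$\|Q_\xi e_1-\eta\|\le|\langle e_2,\xi\rangle|+7t/\sqrt n.$$
Move $\eta$ toward $Q_\xi e_1$ by at most $7t/\sqrt n$ to obtain $\eta'\perp\xi$ with
$$\|Q_\xi e_1-\eta'\|\le|\langle e_2,\xi\rangle|.\tag{A.3}$$
Radial projection onto $S$ does not increase the length of curves outside the open unit ball. Since $\tau\le\theta$, the pair $u'=u(\xi,\eta')$, $v'=v(\xi,\eta')$ belongs to $\mathcal P^\delta$.

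**Step 3: Membership in $\mathcal A_\theta(H)$.** Write $P=P_H$, $Q=Q_H$ and $\beta=\cos^2(\theta/2)$, so that $\tau^2=(1-\beta)/\beta^2$. Squaring (A.3) gives
$$\|Q\xi\|^2+\|\eta'\|^2\le2\langle e_1,\eta'\rangle\le\beta+\|P\eta'\|^2/\beta.$$
Substituting $\|P\eta'\|^2=\|\eta'\|^2-\|Q\eta'\|^2$, we get
$$\|Q\xi\|^2+\|Q\eta'\|^2/\beta\le\beta\,(1+\tau^2\|\eta'\|^2).$$
The left side of (2.1) for $(u',v')$ equals
$$(1-\beta)\|Q(u'+v')\|^2+\beta\|Q(u'-v')\|^2=4(1-\beta)\,\frac{\|Q\xi\|^2+\|Q\eta'\|^2/\beta}{1+\tau^2\|\eta'\|^2}.$$
This is at most $4\beta(1-\beta)=\sin^2\theta$. Thus $(u',v')\in\mathcal P^\delta\cap\mathcal A_\theta(H)$, which proves the theorem. □

## Appendix B: Proof of Theorem 2.2

Rudelson and Vershynin [25] used the invariance of Haar measure to insert a small skew-symmetric Gaussian perturbation. We use invariance in the same way, but insert the whole rotation $R_{\pi/2}$.

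*Proof.*

**Step 1: Comparison for Haar matrices.** The matrix $U$ has the law of $R_{\pi/2}V$, where $V$ is an independent Haar matrix. Condition on $V$ and apply Theorem 2.1 to $\{(u,Vv):(u,v)\in\mathcal P\}$. Here $\delta\le11t/\sqrt n$.

The planes $H$ and $H'=V^*H$ are independent and uniform. The condition $\|Q_Hu\|\le\|P_{H'}v\|$ says that $\angle(u,H)+\angle(v,H')\le\pi/2$. Therefore
$$\mathbb P\{\mathcal P\cap\Gamma_U\ne\emptyset\}\le2\,\mathbb P\{\exists a\in H\cap S,\ b\in H'\cap S:\ \mathcal P^\delta\cap\mathcal B(a,b)\ne\emptyset\}+2e^{-t^2}.\tag{B.1}$$

**Step 2: Concentration over the two planes.** Let $F(a,b)=\operatorname{dist}(\mathcal K,\mathcal B(a,b))$. A nearest point of a cone to a point of the unit ball has norm at most one. Also, $a$ can be carried to $a'$ by a rotation at distance $\|a-a'\|$ from $I$. Hence $F$ is 1-Lipschitz in each variable.

Take $\lceil\sqrt n\rceil$ equally spaced points on each of the circles $H\cap S$ and $H'\cap S$, with independent uniform starting points. Each resulting pair is uniform on $S\times S$. By concentration and a union bound,
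$$\max_{a\in H\cap S,\ b\in H'\cap S}|F(a,b)-\Delta|\le C_1t/\sqrt n\tag{B.2}$$
except with probability $Cne^{-t^2}$.

**Step 3: The lower bound.** Put $r=\Delta-(C_1+12)t/\sqrt n$. Let $\mathcal P$ consist of the pairs $(u,v)\in S\times S$ with
$$\operatorname{dist}(\lambda(u,v),\mathcal K)\le r\quad\text{for some }\lambda\in[0,1/\sqrt2].$$
If $\operatorname{dist}(\mathcal K,\Gamma_U)\le r$, then $\mathcal P$ meets $\Gamma_U$. If $\mathcal P^\delta$ meets $\mathcal B(a,b)$, then $F(a,b)\le r+\delta$, which violates (B.2). The lower bound follows from (B.1).

**Step 4: The upper bound for convex sets.** As in the Gaussian theory [15], [16], we apply the comparison to the dual problem. For $p,p'\in S$, put
$$\psi(p,p')=-\frac1{\sqrt2}\max_{(x,x')\in\mathcal K}\big(\langle p,x\rangle+\langle p',x'\rangle\big).$$
Let $r=\Delta+(C_1+12)t/\sqrt n$ and $\mathcal P=\{\psi\ge r\}$. Note that $\Gamma_U^\perp=\Gamma_{-U}$ and that $-U$ is Haar distributed. If $\mathcal K$ is convex and $\operatorname{dist}(\mathcal K,\Gamma_U)\ge r$, then convex separation shows that $\mathcal P$ meets $\Gamma_{-U}$.

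Now suppose that $(p,p')\in\mathcal P^\delta\cap\mathcal B(a,b)$. For every pair of unit vectors $(u,v)\in\mathcal B(a,b)$, the triangle inequality gives $\angle(p,u)+\angle(p',v)\le\pi$. Hence $\langle p,u\rangle+\langle p',v\rangle\ge0$.

The unit functional $(p,p')/\sqrt2$ is thus nonnegative on $\mathcal B(a,b)$ and at most $-(r-\delta)$ on $\mathcal K$. So $F(a,b)\ge r-\delta$, which violates (B.2). Applying (B.1) to $-U$ completes the proof. □

## Appendix C: Proof of Theorem 2.3

*Proof.* Since $\omega_i\le W<\sqrt n$, the angles $\alpha_i$ lie in $(0,\pi/2)$. The identity
$$\sin^2\theta\,(1-W^2/n)=\big(\cos(\alpha_1+\alpha_2)-\cos\theta\big)\big(\cos(\alpha_1-\alpha_2)+\cos\theta\big)$$
shows that $\gamma>0$.

**Step 1: A good event.** Let $g\sim N(0,I_n)$ be independent of $R_\theta$ and of the random plane $H$. The space $F=H+\operatorname{span}(g)$ is distributed as the range of a standard Gaussian $n\times3$ matrix $G$. For this range and $x\in S$,
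$$\sqrt n\,\|P_Fx\|\le\|G^*x\|+(\sqrt n-\sigma_{\min}(G))_+.$$
By facts 1) and 3), there is an absolute $C_2$ such that, except with probability $Ce^{-t^2}$,
$$\max_{x\in\mathcal C_i\cap S}\|P_Fx\|\le\frac{w(\mathcal C_i)+C_2t}{\sqrt n}\ \ (i=1,2),\qquad\|P_Hg\|\le C_2t,\qquad\|g\|\le\sqrt n+C_2t.\tag{C.1}$$
Take $C_*=3C_2+23$ and $L=W+3C_2t$.

**Step 2: The bad pairs.** Given $g$, let $\mathcal P$ be the set of $(u,v)\in S\times(\mathcal C_2\cap S)$ for which there are $x\in\mathcal C_1\cap S$ and $\lambda\in[0,1]$ such that, with $h=\lambda x+(1-\lambda)u$,
$$\angle(x,-u)\le\gamma\qquad\text{or}\qquad\langle g,h\rangle\ge L\|h\|.\tag{C.2}$$
This set is compact. We claim that (C.1) implies $\mathcal P^\delta\cap\mathcal A_\theta(H)=\emptyset$. Suppose otherwise. Fix $u,v,x,h$ as above, and a pair $(u',v')\in\mathcal A_\theta(H)$ within angle $\delta$ of $(u,v)$ in each entry.

**Step 3: Construction of two axes.** Use the symmetry of (2.1) and the inclusion $F^\perp\subset H^\perp$ to obtain
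$$\|Q_F(v'-\cos\theta\,u')\|\le\sin\theta\,\|P_Hu'\|.$$
Let $e\in F^\perp$ and $e'\in H$ be unit vectors in the directions of $Q_Fu'$ and $P_Hu'$, chosen arbitrarily if the projection vanishes. Put $a_2=\cos\theta\,e+\sin\theta\,e'$. Then
$$\|Q_Fv'\|\le\cos\theta\,\|Q_Fu'\|+\sin\theta\,\|P_Hu'\|=\langle u',a_2\rangle.$$
So $\angle(u',a_2)\le\angle(v',F^\perp)$, and hence
$$\angle(u,a_2)\le\arcsin\|P_Fv\|+2\delta<\alpha_2.$$
The last inequality uses (C.1), $2\delta\le22t/\sqrt n$, and $\arcsin'\ge1$.

Put $a_1=Q_Fx/\|Q_Fx\|$. By (C.1), $\angle(x,a_1)<\alpha_1$. Moreover $|\langle a_1,a_2\rangle|\le\cos\theta$, so $\angle(a_1,-a_2)\ge\theta$. Therefore $\angle(x,-u)>\gamma$. This rules out the first alternative in (C.2) and shows that $h\ne0$.

**Step 4: Estimation of $\langle g,h\rangle$.** Let $b=Q_Hg/\|Q_Hg\|$, which is orthogonal to $a_1$ and $a_2$. Choose $p_0\in\operatorname{span}(a_1,a_2)$ with $\langle p_0,a_i\rangle=\sin\alpha_i$. With $\rho=\langle a_1,a_2\rangle$,
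$$\|p_0\|^2=\frac{\sin^2\alpha_1+\sin^2\alpha_2-2\rho\sin\alpha_1\sin\alpha_2}{1-\rho^2}\le\frac{W^2}n<1.$$
Put $\nu=(1-\|p_0\|^2)^{1/2}$ and $p=p_0-\nu b$. This unit vector makes the angle $\pi/2-\alpha_i$ with $a_i$. By Step 3, $\langle p,x\rangle\ge0$ and $\langle p,u\rangle\ge0$, so $\langle p,h\rangle\ge0$. Consequently
$$\langle b,h\rangle\le\langle b+\nu p,h\rangle\le\|b+\nu p\|\,\|h\|=\|p_0\|\,\|h\|.$$
By (C.1),
$$\langle g,h\rangle\le\big(\|P_Hg\|+\|g\|\,\|p_0\|\big)\|h\|\le(W+2C_2t)\|h\|<L\|h\|.$$
This rules out the second alternative and proves the claim.

**Step 5: Completion of the proof.** Apply Theorem 2.1 conditionally on $g$, and then average. Except with probability $Ce^{-t^2}$, no pair in $\mathcal P$ satisfies $u=R_\theta v$. In that case (a) holds, the cone $\mathcal M=\mathcal C_1+R_\theta\mathcal C_2$ is closed, and $\max_{h\in\mathcal M\cap S}\langle g,h\rangle\le L$.

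Given $R_\theta$, this maximum is at least $w(\mathcal M)-2t$ except with probability $e^{-2t^2}$. Thus $w(\mathcal M)\le L+2t$, which gives (b).

By facts 1) and 3), except with probability $e^{-2t^2}$,
$$\min_{h\in\mathcal M\cap S}\sqrt m\,\|Ah\|\ge\sqrt m-1-w(\mathcal M)-2t\ge\sqrt m-W-C_*t.$$
Part (a) gives $\|h_1+R_\theta h_2\|\ge\sin(\gamma/2)(\|h_1\|+\|h_2\|)$, and (c) follows.

For a Haar matrix, write $U=R_{\pi/2}V$ in distribution and apply the result conditionally to $\mathcal C_1$ and $V\mathcal C_2$. □

## Appendix D: Proof of Theorem 2.4

*Proof.* Write $R=R_\theta$ and $Bh=A(h_1+Rh_2)$ for $h=(h_1,h_2)$.

**Step 1: The rotation moves every sparse subspace.** For a set $T$ of $k$ indices, let $V_T$ be the span of the corresponding columns of $[D_1\ D_2]$. The logarithm of the number of such sets is at most
$$k\log(ed/k)\le c_0\big(2+\log(1/c_0)\big)m.$$
By orthogonal invariance, the block of $K$ from $V_T$ to $V_T^\perp$ has independent $N(0,1/n)$ entries. Take $c_0$ small. By Lemma A.1, fact 3) and a union bound, the following hold for all $T$ with probability at least $1-Ce^{-cm}$:

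- $\|K\|\le3$;
- $\|Q_{V_T}Kx\|\ge\|x\|/2$ for $x\in V_T$;
- $\|x\|/2\le\|Ax\|\le2\|x\|$ for $x\in V_T+RV_T$.

Let $v\in V_T$ be a unit vector, $x=Rv+v$, and $\rho=\operatorname{dist}(Rv,V_T)=\|Q_{V_T}x\|$. From $Rv-v=\tau Kx$ we get $\|x\|\ge2/(1+3\tau)$ and
$$\rho=\tau\|Q_{V_T}Kx\|\ge\tau\Big(\frac{\|x\|-\rho}2-3\rho\Big).$$
Since $\theta/2\le\tau\le\sqrt2$,
$$\rho\ge\frac{\tau}{(1+3\tau)(1+3.5\tau)}\ge\frac\theta{64}.$$
Hence $\|h_1\|+\|h_2\|\le130\,\theta^{-1}\|h_1+Rh_2\|$ for $h_1,h_2\in V_T$. It follows that
$$\frac\theta{260}\|\Phi x\|\le\|B\Phi x\|\le3\|\Phi x\|\quad\text{for every }k\text{-sparse }x\in\mathbb R^d.\tag{D.1}$$

**Step 2: Bounding the tail.** We use the block decomposition familiar from [2], [6]. Let $h=\hat f-f$ and $x=\Phi^*h$, so that $h=\Phi x$ and $\|x\|=\|h\|$. Split the indices into blocks $T_0,T_1,\dots$ of size $k$ (the last may be smaller), in order of decreasing $|x_i|$. Then
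$$r:=\sum_{j\ge1}\|x_{T_j}\|\le k^{1/2-1/q}\|x\|_q.$$
Since $\|Bh\|\le2\varepsilon$, (D.1) gives
$$\|h\|\le\|\Phi x_{T_0}\|+r\le\frac{260}\theta(2\varepsilon+3r)+r\le\frac{800}\theta(\varepsilon+r).\tag{D.2}$$

**Step 3: Consequence of minimality.** Let $J$ index the $s$ largest entries of $\Phi^*f$ in magnitude, and put $\sigma=\sigma_s(\Phi^*f)_q$. Minimality of $\hat f$ gives $\|x_{J^c}\|_q^q\le\|x_J\|_q^q+2\sigma^q$. Thus
$$\|x\|_q^q\le2s^{1-q/2}\|h\|^q+2\sigma^q.$$
Raising (D.2) to the power $q$, we obtain
$$\|h\|^q\le\Big(\frac{800}\theta\Big)^q\Big(\varepsilon^q+2(s/k)^{1-q/2}\|h\|^q+2k^{q/2-1}\sigma^q\Big).$$
Under the hypothesis of (a), the coefficient of $\|h\|^q$ on the right is at most $1600\sqrt{c_0}$. This is at most $1/2$ for small $c_0$. Absorbing that term proves (a).

**Step 4: Representations of small $\ell_q$ cost.** Assume now that $D_1=D_2=I$ and $n\ge2m$. We use the $\ell_1$-quotient property of Gaussian matrices [23, Ch. 11]. With probability at least $1-e^{-cm}$, every $r\in\mathbb R^m$ equals $Ax$ for some $x$ with
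$$\|x\|_1\le C\sqrt{m/\log(en/m)}\,\|r\|.$$
Hence $\|A^*r\|_\infty\ge\|r\|/\beta$ for all $r$, where $\beta=C\sqrt k\ge1$. The assumption $k\ge1$ gives $n\le me^{c_0m}$. So all columns of $A$ have norm at most 2, except with probability $Ce^{-cm}$.

We derive an $\ell_q$ version of this property by a greedy iteration; compare [26]. Start from $r_0=y$. Given $r_j$, choose a signed column $a$ of $A$ with $\langle a,r_j\rangle\ge\|r_j\|/\beta$, and put
$$r_{j+1}=r_j-\frac{\|r_j\|}{4\beta}\,a.$$
Then $\|r_{j+1}\|^2\le(1-1/(4\beta^2))\|r_j\|^2$. Summing the coefficients gives a vector $\bar x$ with $A\bar x=y$ and
$$\|\bar x\|_q^q\le\Big(\frac{\|y\|}{4\beta}\Big)^q\sum_{j\ge0}e^{-qj/(8\beta^2)}\le\frac Cq\,k^{1-q/2}\|y\|^q.\tag{D.3}$$

**Step 5: Failure above the threshold.** Let $s_0=\lfloor s/2\rfloor$. Let $v$ have its first $s_0$ entries equal to $s_0^{-1/2}$ and the others zero. Take $f=(-v,v)$, whose cost is
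$$2s_0^{1-q/2}\ge\tfrac23s^{1-q/2}.$$
We have $y=A(R-I)v$ and $\|R-I\|\le2\tau\|K\|\le6\theta$. A union bound over the $n$ choices of $s_0$ gives $\|y\|\le12\theta$ for all of them, except with probability $Ce^{-cm}$.

By (D.3), the pair $(\bar x,0)$ is feasible and costs at most $Cq^{-1}\theta^qk^{1-q/2}$. This is less than the cost of $f$ when $s\ge Cq^{-2}\theta^{2q/(2-q)}k$ with $C$ large enough. This proves (b). □
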